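# The least failure of Schur-concavity for coherent systems with heterogeneous and dependent components

Claude

*Autonomous unpublished manuscript*

**Abstract:** Distribution-free comparisons of coherent systems under majorization can be derived from Schur-concavity of the distortion function on the unit cube. We ask which systems have this property for some copula, and how nearly the others can have it. With three or more components, only parallel systems can have it. For the system that stops at the $k$th of $n$ failures, we minimize the worst violation over all copulas and find the limit of this minimum as $n-k\to\infty$, uniformly in $k$. The limit is $1/e$ for $k=1$, $3/e^2$ for $k=2$, and a single constant $0.4174\ldots$ for every $k\ge3$. For fixed $k\ge3$, it is reached by explicit positively dependent copulas and cannot be reached under pairwise negative quadrant dependence. We also find the second term of the expansion for series systems, and the exact worst violation for independent components.

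*Keywords:* coherent systems, distortion functions, copulas, majorization, Poisson binomial distribution, Fréchet–Hoeffding lower bound.

## 1 Introduction

Majorization is a standard way to describe how heterogeneity among the components affects the lifetime of a system. For independent components, Pledger and Proschan (1971) ordered all $k$-out-of-$n$ systems when the marginal reliability function is monotone and log-convex in its parameter. If the failure probabilities themselves are majorized, the direction of the comparison depends on where they lie. Hoeffding (1956) compared heterogeneous with homogeneous trials. Gleser (1975) and Boland and Proschan (1983) found regions where the probability of at least $k$ failures is Schur-concave, and others where it is Schur-convex. See Tang and Tang (2019) for a survey.

For dependent components, Navarro and Spizzichino (2010) compared series and parallel systems sharing a copula. Torrado (2026, Theorem 2.1) gave a result for an arbitrary structure and an arbitrary copula: if the distortion function is Schur-concave, then weak majorization of the parameters orders the system lifetimes for every marginal family that is monotone and concave in its parameter. In the negative direction, Arab, Hadjikyriakou and Oliveira (2026, Example 3.17) presented a 2-out-of-3 system with a Clayton copula for which the majorization comparison fails.

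These works start from a given dependence model. Since Torrado's theorem leaves the copula free, it is natural to reverse the question. *Given the structure, can the copula be chosen so that the distortion function is Schur-concave? If it cannot, how small can the error in the distribution-free comparison be made?* We have not found either question in the literature.

We answer the first question completely. For the second, the error equals 1 unless the system lifetime is an order statistic $X_{k:n}$. Writing $\delta_{k:n}$ for the least error in that case, our main result is

$$\delta_k-3\sqrt{\frac{2}{n-k}}\le\delta_{k:n}\le\delta_k\qquad(1\le k<n),$$

where $\delta_1=1/e$, $\delta_2=3/e^2$ and $\delta_3=\delta_4=\cdots=0.4174\ldots$. The upper bound comes from a sharp inequality for independent trials. Unlike those of Gleser and of Boland and Proschan, it covers every pair of vectors ordered by majorization.

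Monotonicity is meant in the weak sense, and $x_+=\max(x,0)$. The majorization orders are recalled in Definition A.1 of the Appendix, which also contains the calculations on Poisson tails.

Section 2 contains the results for arbitrary copulas. Section 3 refines them for series systems, and Section 4 treats independent components. Section 5 lists what remains open.

## 2 General results

Let $\mathbf U=(U_1,\ldots,U_n)$ be distributed according to a copula $C$, with $n\ge2$. We realize the component lifetimes so that $X_i\le t$ exactly when $U_i\le F_i(t)$. A coherent system is described by an increasing, nonconstant function $\chi:\{0,1\}^n\to\{0,1\}$, which takes the failure indicators of the components to that of the system. Its lifetime has distribution function $D(F_1(t),\ldots,F_n(t))$, where

$$D(\mathbf u)=\mathbb E\,\chi\big(1_{\{U_1\le u_1\}},\ldots,1_{\{U_n\le u_n\}}\big)$$

is the distortion function. It is increasing, agrees with $\chi$ on $\{0,1\}^n$, and satisfies $|D(\mathbf u)-D(\mathbf v)|\le\sum_i|u_i-v_i|$. For the $k$th smallest lifetime $X_{k:n}$ we write

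$$D^C_{k:n}(\mathbf u)=\mathbb P\big(\#\{i:U_i\le u_i\}\ge k\big).$$

Thus $k=1$ is the series system and $k=n$ is the parallel system.

Define the *Schur defect* of a continuous function $f$ on $[0,1]^n$ by

$$\Delta(f)=\max\{f(\mathbf u)-f(\mathbf v):\ \mathbf u,\mathbf v\in[0,1]^n,\ \mathbf u\overset{m}{\ge}\mathbf v\}.$$

It vanishes exactly when $f$ is Schur-concave. The next proposition shows that it is the precise error in the distribution-free comparison. The inequality is obtained by Torrado's argument.

**Proposition 2.1.** *Let $D$ be continuous and increasing on $[0,1]^n$. Let $F(t,\lambda)$ be a family of distribution functions, increasing (decreasing) and concave in $\lambda$. If $\boldsymbol\lambda\overset{w}{\ge}\boldsymbol\lambda^*$ $(\boldsymbol\lambda\ge_w\boldsymbol\lambda^*)$, then for all $t$,*

$$D(F(t,\lambda_1),\ldots,F(t,\lambda_n))\le D(F(t,\lambda^*_1),\ldots,F(t,\lambda^*_n))+\Delta(D).$$

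*No smaller constant works for all such families.*

**Proof.** Put $u_i=F(t,\lambda_i)$ and $v_i=F(t,\lambda_i^*)$. By the facts following Definition A.1, we have $\mathbf u\overset{w}{\ge}\mathbf v$, and so $\mathbf u\overset{m}{\ge}\mathbf v'$ for some $\mathbf v'\le\mathbf v$. Hence $D(\mathbf u)\le D(\mathbf v')+\Delta(D)\le D(\mathbf v)+\Delta(D)$.

For sharpness, take $F(t,\lambda)=\min(\lambda t,1)$ at $t=1$, with parameters in $(0,1]$, and use the continuity of $D$. ∎

If $\sum_i v_i=k$, then $\mathbf v$ is majorized by a vector of $k$ ones and $n-k$ zeros, at which $D^C_{k:n}=1$. Combining this with the Lipschitz property gives

$$\Delta(D^C_{k:n})\ge1-D^C_{k:n}(\mathbf v)-\Big(k-\sum_iv_i\Big)\quad\text{whenever }\sum_iv_i\le k.\tag{2.1}$$

For a parallel system $D=C$, so the defect vanishes for every Schur-concave copula. There is just one other way for it to vanish.

**Theorem 2.2.** *Let $D$ be the distortion function of a coherent system with copula $C$.*

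*i) If the system lifetime is not of the form $X_{k:n}$, then $\Delta(D)=1$.*

*ii) If $n\ge3$ and $k<n$, then $\Delta(D^C_{k:n})\ge1/6$.*

*iii) $D^C_{1:2}$ is Schur-concave if and only if $U_1+U_2=1$ almost surely.*

**Proof.** i) A symmetric $\chi$ is a threshold function of the number of failures. If $\chi$ is not symmetric, it takes the values 1 and 0 at two vertices that are permutations of each other. Each of these vertices majorizes the other.

ii) Let $R$ count those of $U_1,U_2,U_3$ that exceed $1/2$. Then $\mathbb E\binom R2\ge\mathbb E(R-1)=1/2$, so some two of them exceed $1/2$ together with probability at least $1/6$. Let $\mathbf v$ equal $1/2$ at these two positions, 1 at $k-1$ other positions, and 0 elsewhere. Then $\sum_i v_i=k$ and $D^C_{k:n}(\mathbf v)\le5/6$. Now apply (2.1).

iii) If the defect is zero, (2.1) gives $\mathbb P(U_1>s,U_2>1-s)=0$ for all $s$. Hence $U_1+U_2\le1$ almost surely, and equality follows by taking means. Conversely, in that case $D(\mathbf u)=\min(u_1+u_2,1)$. ∎

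**Remark 2.3.** The function $1-D(\mathbf 1-\mathbf u)$ is the distortion function of the dual system under the copula of $\mathbf 1-\mathbf U$. Our results on the defect therefore have counterparts for Schur-convexity, with $k$ replaced by $n-k+1$. In particular, for $n\ge3$ only series systems can have a Schur-convex distortion function on the whole cube.

We now study the least defect

$$\delta_{k:n}=\inf_C\Delta(D^C_{k:n}),$$

where $C$ ranges over all $n$-dimensional copulas. Write $P_j(x)=\mathbb P(\mathrm{Poi}(x)\ge j)$. For $\eta\ge0$ and real $s$, let

$$H(s)=H_\eta(s)=\frac{1-e^{-\eta s}}{1-e^{-\eta}},\qquad\text{with }H_0(s)=s.$$

On $[0,1]$ this is a concave distribution function. For all real $x$ and $s$ it satisfies

$$H(x+s)=H(x)+e^{-\eta x}H(s)=H(x)+H(s)-(1-e^{-\eta})H(x)H(s).\tag{2.2}$$

Let $f_\eta(\mathbf u)$ be the probability of at least $k$ successes in $n$ independent trials with success probabilities $H(u_1),\ldots,H(u_n)$. Its defect can be computed exactly.

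**Theorem 2.4.** *For $1\le k<n$ and $\eta\ge0$,*

$$\Delta(f_\eta)=\max_{1\le j\le k}\mathbb P\left(\mathrm{Bin}\Big(n-k+j,\,H\big(\tfrac{j}{n-k+j}\big)\Big)<j\right).\tag{2.3}$$

*Consequently, with $a=H'(0)$,*

$$\Delta(f_\eta)\le1-\min_{1\le j\le k}P_j(ja).\tag{2.4}$$

**Proof.** Write $f=f_\eta$. Its defect is positive, since $f(k/n,\ldots,k/n)<1$.

*Step 1: the majorizing vector can be taken to be a vertex.* Among the pairs $(\mathbf u,\mathbf v)$ attaining $\Delta(f)$, choose one with the largest $\sum_i v_i^2$. As $f$ is symmetric, we may arrange both vectors in decreasing order. Let $i_0$ be the first index at which they differ. Let $i_1>i_0$ be the first index with $\sum_{i=i_0}^{i_1}(u_i-v_i)=0$, and put $I=\{i_0,\ldots,i_1\}$. Then

$$0\le u_{i_1}<v_{i_1}\le v_{i_0}<u_{i_0}\le1.\tag{2.5}$$

The subvector $\mathbf u_I$ majorizes $\mathbf v_I$ with strict inequality in every proper partial sum. The remaining coordinates of $\mathbf u$ majorize those of $\mathbf v$. Since concatenation preserves majorization, every small perturbation of $\mathbf u_I$ and $\mathbf v_I$ that keeps their sums equal preserves $\mathbf u\overset{m}{\ge}\mathbf v$.

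Suppose that $0<u_i<1$ for some $i\in I$. Add the same number $s$ to $u_i$ and to $v_{i_0}$. By (2.5), this is admissible for all small $s$ of either sign. The function $f$ is affine in each success probability. By the first identity in (2.2), the difference $f(\mathbf u)-f(\mathbf v)$ therefore changes by $cH(s)$, where $c$ does not depend on $s$. Since $H(s)$ has the sign of $s$, maximality forces $c=0$. But then a small $s>0$ gives a maximizing pair with a larger $\sum_i v_i^2$, a contradiction.

Thus $u_i\in\{0,1\}$ for $i\in I$. By (2.5), $u_{i_0}=1$ and $u_{i_1}=0$, so the whole decreasing vector $\mathbf u$ is a vertex. As $\Delta(f)>0$, we must have $f(\mathbf u)=1$ and $\sum_i v_i=\sum_i u_i\ge k$. Since $f$ is increasing, we obtain

$$\Delta(f)=1-\min\Big\{f(\mathbf v):\sum_i v_i=k\Big\}.\tag{2.6}$$

*Step 2: the form of a minimizer.* Here we adapt the two-coordinate argument of Hoeffding (1956). Fix $i\ne l$, and let $Z$ count the successes in the other trials. The second identity in (2.2) gives

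$$f(\mathbf v)=\mathbb P(Z\ge k)+\mathbb P(Z=k-1)H(v_i+v_l)+B_{il}\,H(v_i)H(v_l),$$

where $B_{il}=\mathbb P(Z=k-2)-e^{-\eta}\,\mathbb P(Z=k-1)$. The function $\log H$ is strictly concave on $(0,\infty)$, and $H(0)=0$. So $H(v_i)H(v_l)$ strictly increases when $v_i$ and $v_l$ move toward each other with their sum fixed.

Take a minimizer in (2.6) with the largest $\sum_i v_i^2$. If $v_i,v_l\in(0,1)$, then $B_{il}<0$, for otherwise we could move them apart without increasing $f$. It follows that $v_i=v_l$, for otherwise moving them together would decrease $f$.

The minimizer is not a vertex, because $\Delta(f)>0$. Hence, for some integers $1\le j\le k$ and $r\ge j+1$, it consists of $k-j$ ones, $r$ entries equal to $j/r$, and possibly some zeros.

*Step 3: there are no zeros.* Put $y=H(j/r)$. For two entries equal to $j/r$, the variable $Z-(k-j)$ is $\mathrm{Bin}(r-2,y)$. The inequality $B_{il}<0$ then reads

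$$\frac{\mathbb P(Z=k-2)}{\mathbb P(Z=k-1)}=\frac{(j-1)(1-y)}{(r-j)y}<e^{-\eta}.$$

For an entry $j/r$ and a zero entry, $Z-(k-j)$ would be $\mathrm{Bin}(r-1,y)$. The corresponding ratio is $(j-1)(1-y)/((r-j+1)y)$, which is also below $e^{-\eta}$. Moving these two entries together would decrease $f$. So there are no zeros, and $r=n-k+j$. Every vector of this form is admissible in (2.6), which proves (2.3).

Finally, appending a zero to both $\mathbf u$ and $\mathbf v$ shows that $\Delta(f_\eta)$ increases with $n$ when $k$ and $\eta$ are fixed. Letting $n\to\infty$ in (2.3) gives (2.4). ∎

For lower bounds we test a copula against a random vector of failure probabilities. Sampling with replacement plays the same role here as in the finite de Finetti theorem of Diaconis and Freedman (1980).

**Lemma 2.5.** *Let $1\le j\le k<n$ and $m\ge j$ be integers, and put $r=n-k+j$. For any copula $C$, the variable*

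$$\Lambda=\frac mr\,\#\{i\le r:U_i\le j/m\}$$

*has mean $j$, and*

$$\Delta(D^C_{k:n})\ge1-\mathbb EP_j(\Lambda)-\frac jm-\frac{j(m-1)}{2r}.$$

**Proof.** The mean is $j$ because the $U_i$ are uniform. Draw $I_1,\ldots,I_m$ uniformly from $\{1,\ldots,r\}$, independently of each other and of $\mathbf U$. Set $v_i=j/m$ at the positions drawn, $v_i=1$ for $i>r$, and $v_i=0$ elsewhere. Then $\sum_i v_i\le k$, and counting coincident pairs of draws gives

$$\mathbb E\Big(k-\sum_i v_i\Big)\le\frac jm\binom m2\frac1r=\frac{j(m-1)}{2r}.$$

For the system to fail at $\mathbf v$, at least $j$ of the draws must satisfy $U_{I_l}\le j/m$. Given $\mathbf U$, the number of such draws is $\mathrm{Bin}(m,\Lambda/m)$. The total variation distance between $\mathrm{Bin}(m,z)$ and $\mathrm{Poi}(mz)$ is at most $z$ (Barbour and Hall, 1984). Therefore $\mathbb E D^C_{k:n}(\mathbf v)\le\mathbb EP_j(\Lambda)+j/m$. Taking expectations in (2.1) completes the proof. ∎

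Let $x_*=3.3836\ldots$ be the unique positive root of $e^x=1+x+x^2/2+x^3/2$ (see Lemma A.2), and define

$$\delta_1=\frac1e,\qquad\delta_2=\frac3{e^2},\qquad\delta_k=1-\frac32x_*^2e^{-x_*}=0.4174\ldots\quad(k\ge3).$$

Put $p=3/x_*\approx0.887$. Let $\eta_*\approx0.246$ solve $\eta/(1-e^{-\eta})=1/p$, so that $H=H_{\eta_*}$ has $H'(0)=1/p$. Since $H$ is concave,

$$K(s)=\frac{s-pH(s)}{1-p}$$

is a distribution function on $[0,1]$. The mixture

$$C_*(\mathbf u)=p\prod_{i=1}^nH(u_i)+(1-p)\prod_{i=1}^nK(u_i)\tag{2.7}$$

has uniform margins, so it is a copula in every dimension. We can now state the main result.

**Theorem 2.6.** *For all $1\le k<n$,*

$$\delta_k-3\sqrt{\frac2{n-k}}\le\delta_{k:n}\le\delta_k.$$

*The defect is at most $\delta_k$ under the independence copula if $k\le2$, and under $C_*$ if $k\ge3$.*

**Proof.** For the lower bound, use Lemma 2.5 with $j=\min(k,3)$ and $m=\lceil\sqrt{2r}\rceil$. We have $m\ge j$ because $r\ge j+1$. Lemma A.2(i) gives $1-\mathbb EP_j(\Lambda)\ge\delta_j=\delta_k$. The two error terms add up to at most $j\sqrt{2/r}\le3\sqrt{2/(n-k)}$.

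For $k\le2$, the upper bound is (2.4) with $\eta=0$, since $1-P_1(1)=1/e<3/e^2=1-P_2(2)$.

For $k\ge3$, (2.7) gives $D^{C_*}_{k:n}=pf_{\eta_*}+(1-p)g$, where $0\le g\le1$. By (2.4) and Lemma A.2(ii), we have $\Delta(f_{\eta_*})\le1-P_3(x_*)$. Hence

$$\Delta(D^{C_*}_{k:n})\le p\big(1-P_3(x_*)\big)+1-p=1-\frac{3P_3(x_*)}{x_*}=\delta_k,$$

where the last equality is in Lemma A.2(i). ∎

The exceptional case in Theorem 2.2 is countermonotone, which suggests that negative dependence should be best. However, $C_*$ is positively quadrant dependent. Its bivariate margins exceed $st$ by $p(1-p)(H(s)-K(s))(H(t)-K(t))$, and $H\ge K$. The next result shows that, for fixed $k\ge3$ and large $n$, negative dependence does strictly worse.

**Proposition 2.7.** *Let $1\le k<n$, and suppose that $\mathbb P(U_i\le s,U_l\le s)\le s^2$ for all $i\ne l$ and $s\in[0,1]$. Then*

$$\Delta(D^C_{k:n})\ge1-P_k(k)-\frac{3k}{\sqrt n}.$$

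*For $k\ge3$ we have $1-P_k(k)\ge\frac{17}{2}e^{-3}>0.423>\delta_k$, and $1-P_k(k)\to1/2$ as $k\to\infty$.*

**Proof.** Let $m=\lceil\sqrt n\rceil$. If $m<k$, the bound is trivial. Otherwise apply Lemma 2.5 with $j=k$. The hypothesis gives $\operatorname{Var}\Lambda\le km/n$. Since $|P_k''|\le1$, Taylor's formula gives $\mathbb EP_k(\Lambda)\le P_k(k)+km/(2n)$. Each of the three error terms is at most $k/\sqrt n$. The last assertions follow from Lemma A.2(iii). ∎

## 3 Latin hypercube copulas for series systems

For series systems the defect has a second interpretation. Let $\widehat C$ be the survival copula, and let $W(\mathbf u)=(\sum_i u_i-n+1)_+$ be the Fréchet–Hoeffding lower bound.

**Proposition 3.1.** *For every copula $C$,*

$$\Delta(D^C_{1:n})=\max_{\sum_i v_i=1}\mathbb P(U_i>v_i\text{ for all }i)=\|\widehat C-W\|_\infty.$$

*Thus $\delta_{1:n}$ is the uniform distance from $W$ to the set of $n$-dimensional copulas.*

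**Proof.** Call the middle expression $M$, and write $\sigma=\sum_i v_i$. Then

$$\widehat C(\mathbf 1-\mathbf v)-W(\mathbf 1-\mathbf v)=\min(\sigma,1)-D^C_{1:n}(\mathbf v).$$

This quantity is nonnegative by Boole's inequality, and its maximum on $\sigma=1$ is $M$. It is at most $M$ for $\sigma>1$ by monotonicity, and for $\sigma<1$ by the Lipschitz property. This proves the second equality. It also gives $\Delta\le M$, because vectors ordered by majorization have equal sums. The reverse inequality is (2.1). ∎

Let $\xi_1,\ldots,\xi_n$ be independent, with $\xi_j$ uniform on $((j-1)/n,j/n)$, and assign them to the components in uniformly random order. This is the one-dimensional Latin hypercube sample of McKay, Beckman and Conover (1979). We denote its copula by $C_{LH}$.

Let $\ell\in(1,n)$ be the number for which the terms $h_i=(\ell-i+1)_+$, $i\ge1$, add up to $n$. Comparison with an integral gives $\sqrt{2n}-1\le\ell\le\sqrt{2n}$. Put

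$$L=\lceil\ell\rceil,\qquad Q_n=\prod_{i=1}^L\Big(1-\frac{h_i}{n-i+1}\Big)=\frac{(n-\ell)^L}{n(n-1)\cdots(n-L+1)}.$$

**Proposition 3.2.** *For $n\ge2$, $\Delta(D^{C_{LH}}_{1:n})=Q_n$. In particular $\delta_{1:3}=1/6$, so the constant in Theorem 2.2(ii) cannot be increased.*

**Proof.** Let $\sum_i v_i=1$ and $A(s)=\#\{i:v_i\ge s\}$. We count the assignments with no failure by placing $\xi_1,\xi_2,\ldots$ in turn, as in the classical count of rook placements on a Ferrers board. Their number is $\prod_j(n-j+1-A(\xi_j))$. Positive parts are not needed: these integer factors start nonnegative and fall by at most one at each step, so any negative factor is preceded by a zero.

By the independence of the $\xi_j$,

$$\mathbb P(U_i>v_i\text{ for all }i)=\frac1{n!}\prod_{j=1}^n(n-j+1-b_j),$$

where

$$b_j=\mathbb EA(\xi_j)=\sum_i\big[(nv_i-j+1)_+-(nv_i-j)_+\big].$$

The $b_j$ are nonnegative and decreasing, with sum $n$. Hence $b_j\le n/j\le n-j+1$, and all the factors are nonnegative.

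Let $c_j=n-j+1-h_j>0$. For $j\le L$ we have $c_j=n-\ell$. For $j>L$ we have $c_j\le n-\ell$ and $h_j-b_j\le0$. Using $1+x\le e^x$, we get

$$\prod_{j=1}^n\frac{n-j+1-b_j}{c_j}\le\exp\sum_{j=1}^n\frac{h_j-b_j}{c_j}\le\exp\sum_{j=1}^n\frac{h_j-b_j}{n-\ell}=1.$$

Equality holds for $v_i=h_i/n$, since then $b_j=\sum_i(h_{i+j-1}-h_{i+j})=h_j$. As $\prod_j c_j=n!\,Q_n$, Proposition 3.1 gives the first claim.

For $n=3$ we have $\ell=2$ and $Q_3=1/6$, which matches the lower bound in Theorem 2.2(ii). ∎

The Latin hypercube copula is also optimal to second order. It follows that the exponent $1/2$ in Theorem 2.6 cannot be improved for $k=1$.

**Theorem 3.3.** *As $n\to\infty$,*

$$\delta_{1:n}=\frac1e\Big(1-\frac{2\sqrt2}{3\sqrt n}\Big)+o(n^{-1/2}).$$

**Proof.** Expanding the logarithm gives

$$\log Q_n=-1-\frac1{n^2}\sum_{i=1}^L\Big((i-1)h_i+\frac{h_i^2}2\Big)+O(1/n)=-1-\frac{\ell^3}{3n^2}+O(1/n).$$

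So $Q_n$ has the stated expansion, and $\delta_{1:n}\le Q_n$ by Proposition 3.2. For each $n$, choose a copula with defect $\Delta_n\le\delta_{1:n}+1/n$. It suffices to prove that $\Delta_n\ge Q_n-o(n^{-1/2})$. Write $N(s)=\#\{i:U_i\le s\}$.

*Step 1: concentration of $N$.* We claim that

$$\varepsilon_n:=n^{-1/2}\sup_{0\le s\le2/\sqrt n}\mathbb E|N(s)-ns|\longrightarrow0.\tag{3.1}$$

For $s\le n^{-3/4}$, the trivial bound $2ns$ is enough. Consider any sequence $s=s_n\in[n^{-3/4},2n^{-1/2}]$, and put $m=\lceil1/s\rceil$ and $\Lambda=mN(1/m)/n$. Lemma 2.5 with $j=k=1$ gives

$$\mathbb Ee^{-\Lambda}\le\Delta_n+\frac1m+\frac m{2n}\le e^{-1}+o(1).$$

The function $e^{-x}-e^{-1}+e^{-1}(x-1)$ is nonnegative, and it is bounded away from zero outside every neighbourhood of 1. Since $\mathbb E\Lambda=1$, its expectation at $\Lambda$ tends to zero. Thus $\Lambda\to1$ in probability, and $\mathbb E|\Lambda-1|=2\mathbb E(1-\Lambda)_+\to0$. As $0\le s-1/m\le s^2$, we obtain

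$$\mathbb E|N(s)-ns|\le\frac nm\,\mathbb E|\Lambda-1|+2ns^2=o(\sqrt n).$$

This proves (3.1).

*Step 2: a random test vector.* Place $h_1/n,\ldots,h_L/n$ at distinct, uniformly chosen positions, and put zeros elsewhere. Set $N_i=N(h_i/n)$ and $z_i=(N_i-h_i)/(n-\ell)$. Given $\mathbf U$, we count the placements with no failure, starting from the largest entry. Proposition 3.1 then gives

$$\Delta_n\ge\mathbb E\prod_{i=1}^L\frac{(n-i+1-N_i)_+}{n-i+1}=Q_n\,\mathbb E\prod_{i=1}^L(1-z_i)_+.\tag{3.2}$$

Let $S=\sum_i z_i$, $R=\sum_i|z_i|$ and $w=\max_i|z_i|$. For large $n$, the negative parts of the $z_i$ add up to at most $n/(n-\ell)\le2$. Hence $S\ge-2$ and $R\le S+4$. We claim that

$$\prod_i(1-z_i)_+\ge1-S-12\,w\min(R,5).\tag{3.3}$$

If $S\ge1$ or $w>1/2$, the right-hand side is not positive. Otherwise $R\le5$, and the inequality $\log(1-z)\ge-z-z^2$ for $|z|\le1/2$ bounds the product below by $e^{-S-wR}\ge1-S-wR$. This proves (3.3).

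Now $\mathbb ES=0$, and (3.1) gives $\mathbb ER\le L\varepsilon_n\sqrt n/(n-\ell)=O(\varepsilon_n)$. Since $N_i\le N_1$ and $h_i\le\ell$, we also have $w\le(\ell+|N_1-\ell|)/(n-\ell)$. Therefore

$$\mathbb E\big[w\min(R,5)\big]\le\frac{\ell\,\mathbb ER+5\varepsilon_n\sqrt n}{n-\ell}=o(n^{-1/2}).$$

Together with (3.2) and (3.3), this completes the proof. ∎

## 4 Independent case

Let $\Pi$ be the independence copula, so that $D^\Pi_{k:n}=f_0$. Boland and Proschan (1983) showed that this function is Schur-concave on $[0,\frac{k-1}{n-1}]^n$ and Schur-convex on $[\frac{k-1}{n-1},1]^n$. Theorem 2.4 gives the best statement with a constant error on the whole cube.

**Corollary 4.1.** *For $1\le k<n$,*

$$\Delta(D^\Pi_{k:n})=\mathbb P\big(\mathrm{Bin}(n,k/n)<k\big)\le1-P_k(k)<\tfrac12.$$

**Proof.** For $\eta=0$, each term in (2.3) equals $\mathbb P(S\le k-1)$ for a sum $S$ of $n$ independent Bernoulli variables with mean $k$. Hoeffding (1956) proved that such a sum with mean $\mu$ satisfies $\mathbb P(S\le c)\le\mathbb P(\mathrm{Bin}(n,\mu/n)\le c)$ for integers $0\le c\le\mu-1$. Hence the term $j=k$ is the largest. The inequalities follow from (2.4) and Lemma A.2(iii). ∎

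**Example 4.2.** For the 2-out-of-3 system with independent components, the defect is $7/27$. For $X_{50:100}$ it is $0.460\ldots$ under independence, whereas under $C_*$ it is below $0.418$.

Positive values of $\eta$ connect the concavity assumption of Torrado (2026) with the log-convexity assumption of Pledger and Proschan (1971).

**Corollary 4.3.** *Let $1\le k<n$, $0<\theta<1$ and $\eta=-\log(1-\theta)$. Consider two samples of independent lifetimes $X_i\sim F(t,\lambda_i)$ and $X_i^*\sim F(t,\lambda_i^*)$. Suppose that $F$ is increasing (decreasing) in $\lambda$ and that $1-\theta F$ is log-convex in $\lambda$. If $\boldsymbol\lambda\overset{w}{\ge}\boldsymbol\lambda^*$ $(\boldsymbol\lambda\ge_w\boldsymbol\lambda^*)$, then for all $t$,*

$$\mathbb P(X_{k:n}\le t)\le\mathbb P(X^*_{k:n}\le t)+\Delta(f_\eta).$$

*The constant, given by (2.3), is the smallest that works for all such families.*

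**Proof.** The hypotheses say exactly that the distribution functions $G=H_\eta^{-1}(F)=-\eta^{-1}\log(1-\theta F)$ are increasing (decreasing) and concave in $\lambda$. Apply Proposition 2.1 to $G$ with $D=f_\eta$. ∎

**Remark 4.4.** If $1-F$ is log-convex in $\lambda$, then so is $1-\theta F=(1-\theta)+\theta(1-F)$ for every $\theta\in(0,1)$. As $\theta\to1$, the constant (2.3) tends to zero, and we recover the ordering of Pledger and Proschan.

## 5 Concluding remarks

With at least three components, no copula makes the distortion function of a non-parallel system Schur-concave. For $X_{k:n}$, we have determined the least possible error in the distribution-free comparison up to $O((n-k)^{-1/2})$. These obstructions concern comparisons that must hold for all concave marginal families at once. A particular family can still give an exact ordering, as Remark 4.4 shows.

Two questions are left open. When $n-k\ge1$ stays bounded, we have only bounds on $\delta_{k:n}$, apart from the exact values $\delta_{1:2}=0$ and $\delta_{1:3}=1/6$. For $k\ge2$, we do not know whether $\delta_k-\delta_{k:n}$ has exact order $(n-k)^{-1/2}$.

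## Appendix

Write $x_{1:n}\le\cdots\le x_{n:n}$ for the ordered entries of a vector $\mathbf x$.

**Definition A.1.** We write

a) $\mathbf x\overset{w}{\ge}\mathbf y$ if $\sum_{i\le j}x_{i:n}\le\sum_{i\le j}y_{i:n}$ for every $j$;

b) $\mathbf x\ge_w\mathbf y$ if $\sum_{i\ge j}x_{i:n}\ge\sum_{i\ge j}y_{i:n}$ for every $j$;

c) $\mathbf x\overset{m}{\ge}\mathbf y$, and say that $\mathbf x$ majorizes $\mathbf y$, if both relations hold.

We use two facts from Marshall, Olkin and Arnold (2011, Section 5.A). First, if $g$ is increasing (decreasing) and concave, then $\mathbf x\overset{w}{\ge}\mathbf y$ $(\mathbf x\ge_w\mathbf y)$ implies $(g(x_i))_i\overset{w}{\ge}(g(y_i))_i$. Second, if $\mathbf x\overset{w}{\ge}\mathbf y$, then $\mathbf x\overset{m}{\ge}\mathbf y'$ for some $\mathbf y'$ with $\mathbf y'\le\mathbf y$ coordinatewise.

The following lemma collects the properties of Poisson tails used above. Part (iii) is classical (Teicher, 1955).

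**Lemma A.2.** *The equation $e^x=1+x+x^2/2+x^3/2$ has a unique positive root $x_*$, and $3.381<x_*<3.387$. Moreover:*

*i) $1-\delta_3=3P_3(x_*)/x_*$. If $j\in\{1,2,3\}$ and $\Lambda\ge0$ has mean $j$, then $\mathbb EP_j(\Lambda)\le1-\delta_j$.*

*ii) If $a=x_*/3$, then $P_j(ja)\ge P_3(3a)$ for every $j\ge1$.*

*iii) $P_j(j)$ decreases strictly to $1/2$.*

**Proof.** For $x>0$, the equation is equivalent to $\sum_{i\ge4}x^{i-3}/i!=1/3$. The left-hand side increases strictly from 0 to $\infty$, so the root exists and is unique. At $x=3.381$, the exponential is below $29.41$ and the cubic is above $29.42$. At $x=3.387$, the exponential is above $29.57$ and the cubic is below $29.56$.

i) Recall that $P_j'(x)=x^{j-1}e^{-x}/(j-1)!$. For $j=1$, use Jensen's inequality.

For $j=2$, the function $P_2$ is concave on $[1,\infty)$, so there it lies below its tangent at 2. On $[0,1]$ it is convex. It lies below that tangent at both endpoints, because the tangent equals $1-7e^{-2}>0$ at zero. Thus the tangent dominates $P_2$ on $[0,\infty)$, and $\mathbb EP_2(\Lambda)\le P_2(2)=1-\delta_2$.

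For $j=3$, we have

$$xP_3'(x)-P_3(x)=x^3e^{-x}\Big(\frac13-\sum_{i\ge4}\frac{x^{i-3}}{i!}\Big).$$

So $P_3(x)/x$ is largest at $x_*$, where it equals $P_3'(x_*)=(1-\delta_3)/3$. Hence $P_3(\Lambda)\le(1-\delta_3)\Lambda/3$, and we take expectations.

ii) For every $a>0$, integrating $P'_{j+1}$ over $[ja,(j+1)a]$ gives

$$P_{j+1}((j+1)a)-P_j(ja)=\frac{(ja)^je^{-ja}}{j!}\left[\int_0^a\Big(1+\frac s{ja}\Big)^je^{-s}\,ds-1\right].\tag{A.1}$$

The bracket increases with $j$. It is therefore enough to show that the difference is negative for $j=2$ and positive for $j=3$. These two conditions are

$$e^a(1+2a)<1+3a+\tfrac92a^2,\qquad e^a\big(1+3a+\tfrac92a^2\big)>1+4a+8a^2+\tfrac{32}3a^3.$$

We have $1.127<a<1.129$ and $3.086<e^a<3.093$. In the first inequality, the left side is below $10.08$ and the right side is above $10.09$. In the second, the left side is above $31.13$ and the right side is below $31.07$.

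iii) For $a=1$, the integrand in (A.1) is less than 1 for $s>0$, so the difference is negative. The limit follows from the central limit theorem. ∎
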